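\documentclass[acmsmall,screen,nonacm]{acmart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}

\newcommand{\Lag}{\textsc{LAG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reward}{\operatorname{Reward}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]

\setcopyright{none}

\begin{document}

\title{\Lag\ Revisited: A Sample-Path Proof of Mean-Field Optimality for Online Assignment with Reusable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In online assignment with reusable resources, every match earns a reward and takes servers out of the pool for a random time. Gurushankar (2026) introduced the index policy \Lag\ for this problem and proved it asymptotically optimal in a mean-field regime, assuming strict underload and a global attractor.

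We give a short, self-contained proof of this theorem. On every sample path, we compare the reward of a single step with the value of the occupancy-measure LP plus the increment of a potential. One potential gives the upper bound for all work-conserving policies, and another gives the lower bound for \Lag. Both inequalities telescope, and their common error term is controlled by three variance bounds.

The argument needs no stationary distributions, weak convergence, Bellman equations, or LP perturbation. It covers every initial state and all history-dependent policies, almost surely and in expectation.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A referee who accepts a paper, or an agent who picks up a call, is unavailable for the next request. When servers differ in how well they suit each task, the operator must weigh the reward of a match against the later matches it rules out.

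Gurushankar~\cite{gurushankar2026lag} prices this trade-off with a linear program, the occupancy-measure LP (OCC-LP), and turns the prices into an index policy, \Lag. The main result of that paper, its Theorem~4.1, says that in a large system \Lag\ attains the LP value and no work-conserving policy does better. Its proof passes through thirteen lemmas and propositions. We prove the same theorem, for the same policy and under the same assumptions, from five short lemmas and two telescoping sums.

\subsection{Model}
\label{subsec:model}

We work throughout in the $(m,n)$-scaled system of~\cite{gurushankar2026lag}. There are $R$ server types, $V$ task types, and an integer demand $k\ge1$. Task type $v$ has an arrival probability $\lambda_v>0$, with $\sum_v\lambda_v\le1$, and a random duration $D_v\in\{1,\dots,d\}$ with mean $\mu_v$. Giving a type-$r$ server to a type-$v$ task earns $s_{vr}\ge0$.

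The system has $m$ dispatchers and $mn$ servers of each type. The state of a server is its remaining service time in $\{0,\dots,d\}$, and a server in state $0$ is free. Initial states are arbitrary. Step $t=0,1,\dots$ has four phases.

\begin{description}
  \item[\textnormal{(A1) Partition.}] Independently of the past, the servers of each type are dealt uniformly at random to the dispatchers, $n$ to each. A dispatcher holding fewer than $nk$ free servers is \emph{short}.
  \item[\textnormal{(A2) Arrivals.}] Each dispatcher receives a type-$v$ task with probability $\lambda_v$, and no task with the remaining probability. These draws are independent of each other, the partition, and the past.
  \item[\textnormal{(A3) Assignment.}] A task at a short dispatcher is lost. Every other task gets exactly $nk$ of its dispatcher's free servers.
  \item[\textnormal{(A4) Service.}] Given everything so far, the tasks draw independent durations, with the law of $D_v$ for type $v$. An assigned server starts step $t+1$ with its task's duration as its state. Servers that were already busy count down by one.
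\end{description}

A \emph{work-conserving policy} is any rule for choosing the servers in (A3). It may be randomized, and it may use the whole history together with the current partition and all current arrivals.

Let $Y_t$ be the reward of step $t$ divided by $mn$, and let $\bar Y_T=\frac1T\sum_{t<T}Y_t$. The normalized reward $\Reward_{m,n}(\pi)/(mn)$ of a policy $\pi$ is the long-run limit of $\bar Y_T$, or of $\E\bar Y_T$. We treat both readings, and we bound upper and lower limits, so no limit has to be assumed to exist. The following assumption is in force throughout.

\begin{assumption}[Strict underload]\label{assum:underload}
The load $\rho=\frac kR\sum_v\lambda_v\mu_v$ satisfies $\gamma:=R(1-\rho)-k>0$.
\end{assumption}

\subsection{Why This Problem Is Hard}
\label{subsec:hard}

For large $m$ and $n$, one step of \Lag\ is close to one step of a deterministic fluid map. The long-run reward, however, sends $T\to\infty$ first, so small errors have unlimited time to accumulate. The attractor assumption says only that each fluid trajectory converges. It supplies no rate and no uniformity in the starting point.

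The upper bound faces a different obstacle. The LP serves all demand, whereas a finite system loses some tasks. The assignment rates of a policy therefore need not be feasible for the LP.

\subsection{Our Contributions}
\label{subsec:contributions}

Our contribution is a simpler proof. Write $\OPT$ for the value of OCC-LP and $\delta=m^{-1/2}+n^{-1/2}$.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
No work-conserving policy has normalized reward above $\OPT+C\delta$. If the fluid map has a global attractor, then for every $\varepsilon>0$ the normalized reward of \Lag\ is at least $\OPT-\varepsilon-C_\varepsilon\delta$.
\end{theorem}

\paragraph{Two telescoping inequalities.}
Let $X_t$ be the empirical state of the servers. We exhibit bounded functions $H$ and $h$ such that, on every sample path and for every $t\ge d$,
\begin{align}
  Y_t&\le \OPT+H(X_{t+1})-H(X_t)+O(\eta_t)
    &&\text{under any work-conserving policy,}\label{eq:upper}\\
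  Y_t&\ge \OPT-\varepsilon+h(X_{t+1})-h(X_t)-O_\varepsilon(\eta_t)
    &&\text{under \Lag.}\label{eq:lower}
\end{align}
Here $\eta_t$ measures the sampling noise of the last $d+1$ steps. Probability is needed only to show that the time average of $\eta_t$ is $O(\delta)$.

\paragraph{Direct proofs of the structure of \Lag.}
The link between the indices and the LP optimum follows from one algebraic identity. The three-stage allocation rule of \Lag\ is the coordinatewise minimum of the free capacities and a point on a fixed monotone path. This gives its Lipschitz bound and its value at the LP optimum without a case analysis.

Table~\ref{tab:comparison} compares the two proofs. We use no result of~\cite{gurushankar2026lag}. Beyond elementary analysis and probability, we need only LP duality and the strong law for bounded martingale differences.

\begin{table}[ht]
\centering
\caption{The two proofs, step by step. Numbers in the middle column refer to~\cite{gurushankar2026lag}.}
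\label{tab:comparison}
\small
\begin{tabular}{@{}lp{0.43\linewidth}p{0.34\linewidth}@{}}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This paper}\\
\midrule
Index signs & Single-arm bandit, its equivalence with an LP, Bellman equation (3.3--3.5, B.1) & One identity (Lemma~\ref{lem:prices})\\
Waterfill & Analysis by stages and cases (4.2, 4.3) & One path (Lemma~\ref{lem:waterfill})\\
Congestion & Hoeffding and Serfling bounds in steady state (4.6, 4.7) & A deterministic inequality (Lemma~\ref{lem:congestion})\\
Upper bound & Coupling of policies, an LP with blocking (3.1, 3.2), continuity of its value & The linear potential $H$\\
Achievability & Well-stocked states, stationary laws, Prokhorov's theorem (4.4, 4.5, 4.8) & The potential $h$ (Lemma~\ref{lem:potential})\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

We first discuss proofs that pass to a limit of stationary laws (Section~\ref{sec:rw-limits}), and then the potential methods on which we draw (Section~\ref{sec:rw-potentials}). For the queueing and online matching background, see~\cite[Section~2]{gurushankar2026lag}.

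\subsection{Restless Bandits and Mean-Field Limits}
\label{sec:rw-limits}

Lagrangian indices for restless bandits go back to Whittle~\cite{whittle1988}. Their optimality under a global attractor is due to Weber and Weiss~\cite{weber1990}, and Verloop~\cite{verloop2016} extended it to a wide class of priority policies. Goldsztajn and Avrachenkov~\cite{goldsztajn2024} treat weakly coupled processes by an interchange of limits, assuming only that the fluid reward converges to the LP value along each trajectory. Avrachenkov, Borkar and Shah~\cite{avrachenkov2024} give a proof by exchangeability. In these models arms move independently given their actions. Here the $nk$ servers of a task share one duration, so those theorems do not apply as stated.

The closest work is~\cite{gurushankar2026lag}, which contains the only earlier proof of the theorem that we know. Following Verloop and Bena\"im and Le Boudec~\cite{benaim2008}, it shows that the stationary laws converge weakly to the attractor. We keep several of its ingredients, and prove each where we use it. They are the statement of Lemma~\ref{lem:prices}, the splitting of a score into index and prices, the formula for the fluid fixed point, the comparison with a system that loses no tasks, and the separation of the one-step error into arrival, partition, rounding and loss terms with variance bounds for the first two.

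\subsection{Potential Functions}
\label{sec:rw-potentials}

Stein's method bounds mean-field errors by solving a Poisson equation for the fluid dynamics; see Ying~\cite{ying2018}. Yan~\cite{yan2024} applies it to restless bandits when the infinite sum of deviations along a fluid trajectory is a continuous function of the starting point. Pointwise attraction does not by itself give this. We settle for a one-sided inequality with slack $\varepsilon$, for which finite sums suffice.

Such inequalities are standard in ergodic optimization, where potentials are built as extrema of sums along orbits~\cite{jenkinson2017}. With ``continuous'' in place of ``Lipschitz'', the existence of our $h$ is an instance of the dual formula for extremal ergodic averages~\cite[Eq.~(1.3)]{bochi2017}. The finite-cover step in its construction is of the kind used by Alves, Ara\'ujo and Saussol~\cite{alves2003}. Our $H$ is a linear storage function made from dual prices, as in Gast and Narasimha~\cite{gast2025}. The identity behind Lemma~\ref{lem:prices} is Dinkelbach's linearization of a ratio~\cite{dinkelbach1967}. None of these devices is ours; we use them to reduce the theorem to~\eqref{eq:upper} and~\eqref{eq:lower}.

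\section{The Policy}
\label{sec:policy}

This section recalls the LP and the policy of~\cite{gurushankar2026lag}. For vectors and arrays, $\|\cdot\|$ is the $\ell_1$ norm. Inequalities, the minimum $\wedge$, and the positive part $(\cdot)^+$ act coordinatewise.

\subsection{OCC-LP and Its Dual}

We need only the LP without blocking, called $\text{OCC-LP}(0)$ in~\cite{gurushankar2026lag}:
\begin{alignat}{2}
\OPT=\max_{u,\phi}\quad&\sum_{v,r}s_{vr}u_{vr}&&\tag{OCC-LP}\\
\text{s.t.}\quad&\sum_r u_{vr}=k\lambda_v&\qquad&\forall\,v,\label{lp:demand}\\
&\phi_r+\sum_v\mu_vu_{vr}=1&&\forall\,r,\label{lp:capacity}\\
&0\le u_{vr}\le\lambda_v\phi_r&&\forall\,v,r.\label{lp:bound}
\end{alignat}
The variable $u_{vr}$ is an assignment rate and $\phi_r$ is a free fraction. The feasible set is bounded, and by Assumption~\ref{assum:underload} it contains the point $u_{vr}=k\lambda_v/R$, $\phi_r=1-\rho$.

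For $\ell\in\mathbb R^V$, the \emph{Arm-$r$ LP} maximizes $\sum_v(s_{vr}-\ell_v)u_{vr}$ subject to~\eqref{lp:capacity} and~\eqref{lp:bound} for that one $r$. Call its value $q_r(\ell)$. By LP duality applied to~\eqref{lp:demand}, the function $\sum_rq_r(\ell)+k\sum_v\lambda_v\ell_v$ attains its minimum, and the minimum is $\OPT$. Fix any minimizer $\ell^*$ and any primal optimum $(u^*,\phi^*)$. With $q_r^*=q_r(\ell^*)$,
\begin{equation}\label{eq:duality}
  \OPT=\sum_rq_r^*+k\sum_v\lambda_v\ell_v^*.
\end{equation}

\subsection{\Lag\ and Its Indices}

The \emph{indices} and \emph{tie weights} are
\[
  L(v,r)=s_{vr}-\ell_v^*-\mu_vq_r^*,\qquad w_{vr}=u_{vr}^*/\lambda_v .
\]
By feasibility, the vector $w_v=(w_{vr})_r$ satisfies $0\le w_v\le\phi^*\le\one$ and $\|w_v\|=k$.

\begin{definition}[Waterfill]\label{def:waterfill}
Fix $v$. Let $P=\{r:L(v,r)>0\}$ and $Z=\{r:L(v,r)=0,\ w_{vr}>0\}$, and let $N$ hold the other server types. Order $P$ and $N$ by decreasing index, with ties broken in a fixed way. Given capacities $c\in[0,1]^R$, start from the zero vector and raise it continuously in three stages.
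\begin{enumerate}
  \item Raise the coordinates $r\in P$ to $c_r$, one at a time and in order.
  \item Raise the coordinates $r\in Z$ together as $\min(c_r,\theta w_{vr})$, with $\theta$ growing from $0$, until each equals $c_r$.
  \item Raise the coordinates $r\in N$ to $c_r$, one at a time and in order.
\end{enumerate}
Stop as soon as the coordinates sum to $\min(k,\|c\|)$. The resulting vector is $W_v(c)=(W_{vr}(c))_r$.
\end{definition}

\begin{definition}[\Lag]\label{def:lag}
Suppose a dispatcher that is not short has a type-$v$ task and $nc_r$ free servers of each type $r$. \Lag\ rounds $nW_v(c)$ down, and restores the total $nk$ by adding one to the coordinates with the largest fractional parts, with ties broken in a fixed way. It assigns the resulting number of servers of each type.
\end{definition}

Rounding moves each count by less than one, and it respects the integer capacities $nc_r$. The next lemma is all we need to know about the indices. Its proof is in Appendix~\ref{app:policy}.

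\begin{lemma}[Prices]\label{lem:prices}
For every $r$, we have $q_r^*=\sum_v\lambda_vL(v,r)^+$. Moreover, $w_{vr}=\phi_r^*$ if $L(v,r)>0$, and $w_{vr}=0$ if $L(v,r)<0$.
\end{lemma}

\section{Mean-Field Optimality}
\label{sec:mf}

We define the fluid map and state the theorem. We then state four lemmas, proved in Appendix~\ref{app:meanfield}, and derive the theorem from them in Section~\ref{sec:proof}.

Constants, including those in $O(\cdot)$, depend only on the model parameters and the chosen LP solutions. They never depend on $m$, $n$, $t$, the policy, the initial state, or the sample path. A subscript $\varepsilon$ allows dependence on $\varepsilon$ as well.

\subsection{The Fluid Map and the Main Theorem}
\label{sec:fluid}

Table~\ref{tab:notation} lists the quantities attached to step $t$. We omit $t$ when it is clear, and write $\avg{\cdot}=\frac1m\sum_{j=1}^m(\cdot)$ for the average over dispatchers. Lost tasks also draw a duration in (A4), which has no effect on the system. A dispatcher with no task has $v_j=\tau_j=0$, and we set $\mu_0=0$. In both of these cases $b_j=0$.

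\begin{table}[ht]
\centering
\caption{Notation for one step of the scaled system.}
\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol}&\textbf{Description}\\
\midrule
$(X_t)_{r,i}$&Fraction of type-$r$ servers in state $i$ at the start of the step\\
$\phi_r=(X_t)_{r,0}$&Fraction of type-$r$ servers that are free\\
$v_j,\ \tau_j$&Type and duration of the task at dispatcher $j$\\
$c_j\in[0,1]^R$&Free servers of each type at dispatcher $j$, divided by $n$\\
$b_j\in[0,1]^R$&Servers of each type assigned by dispatcher $j$, divided by $n$\\
$\beta_t=\avg{\one[\|c_j\|<k]}$&Fraction of dispatchers that are short\\
\bottomrule
\end{tabular}
\end{table}

The state $X_t$ lies in the compact set $\X=\{x\in[0,1]^{R\times(d+1)}:\sum_{i=0}^dx_{r,i}=1\ \forall r\}$. We record the assignments of a step in the array
\[
  A_{vri}=\avg{\one[v_j=v,\ \tau_j=i]\,b_{jr}},\qquad v\in[V],\ r\in[R],\ i\in[d].
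\]
Under any policy, $X_{t+1}=\Phi(X_t,A)$ and $Y_t=\sigma(A)$, where $\Phi$ and $\sigma$ are the linear maps
\begin{gather*}
  \Phi(x,A)_{r,0}=x_{r,0}+x_{r,1}-\sum_{v,i}A_{vri},\qquad
  \Phi(x,A)_{r,i}=x_{r,i+1}+\sum_vA_{vri}\quad(1\le i\le d),\\
  \sigma(A)=\sum_{v,r,i}s_{vr}A_{vri},
\end{gather*}
with the convention $x_{r,d+1}=0$.

\begin{definition}[Fluid map and fluid reward]\label{def:fluid}
Let $p_{vi}=\lambda_v\Pr(D_v=i)$. For $x\in\X$, set
\[
  \bar A_{vri}(x)=p_{vi}\,W_{vr}(x_{\cdot,0}),\qquad
  G(x)=\Phi\bigl(x,\bar A(x)\bigr),\qquad
  f(x)=\sigma\bigl(\bar A(x)\bigr).
\]
\end{definition}

This $G$ is the fluid map of~\cite{gurushankar2026lag}. It sends $\X$ to $\X$ because $0\le W_v(c)\le c$ and $\sum_v\lambda_v\le1$.

\begin{assumption}[Global attractor]\label{assum:attractor}
There is $x^*\in\X$ with $G^t(x)\to x^*$ as $t\to\infty$ for each $x\in\X$.
\end{assumption}

\begin{theorem}[Asymptotic optimality of \Lag]\label{thm:main}
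Let Assumption~\ref{assum:underload} hold, and let $\delta=m^{-1/2}+n^{-1/2}$.
\begin{enumerate}
  \item[(a)] There is a constant $C$ such that, under every work-conserving policy,
  \[
    \limsup_{T\to\infty}\bar Y_T\le\OPT+C\delta\quad\text{almost surely.}
  \]
  \item[(b)] If Assumption~\ref{assum:attractor} also holds, then for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, under \Lag,
  \[
    \liminf_{T\to\infty}\bar Y_T\ge\OPT-\varepsilon-C_\varepsilon\delta\quad\text{almost surely.}
  \]
\end{enumerate}
The same bounds hold for $\E\bar Y_T$. Consequently, under both assumptions,
\[
  \lim_{m,n\to\infty}\frac{\Reward_{m,n}(\Lag)}{mn}=\OPT
  \qquad\text{and}\qquad
  \limsup_{m,n\to\infty}\frac{\Reward_{m,n}(\pi)}{mn}\le\OPT
\]
for every work-conserving $\pi$, whatever the relative growth of $m$ and $n$.
\end{theorem}

The last display is Theorem~4.1 of~\cite{gurushankar2026lag}.

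\subsection{A Lemma Concerning the Waterfill}

\begin{lemma}[Waterfill]\label{lem:waterfill}
For every $v$ and all $c,c'\in[0,1]^R$, we have $\|W_v(c)-W_v(c')\|\le2\|c-c'\|$. Moreover, $W_v(\phi^*)=w_v$.
\end{lemma}

In particular, $G$ and $f$ are Lipschitz.

\subsection{A Potential for the Fluid Map}

The attractor assumption is used only in the next lemma. It converts convergence of whole trajectories into an inequality about a single step.

\begin{lemma}[Potential]\label{lem:potential}
Under Assumption~\ref{assum:attractor}, for each $\varepsilon>0$ there is a Lipschitz function $h:\X\to\mathbb R$ such that
\[
  f(x)\ge\OPT-\varepsilon+h(G(x))-h(x)\qquad\text{for all }x\in\X.
\]
\end{lemma}

\subsection{Noise and Congestion Vanish}

Let $\hat p_{vi}=\avg{\one[v_j=v,\ \tau_j=i]}$ be the empirical version of $p_{vi}$. The \emph{noise} of step $t$ is
\[
  e_t=\|\hat p-p\|+\avg{\|c_j-\phi\|}+\bigl\|\avg{(\tau_j-\mu_{v_j})\,b_j}\bigr\|.
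\]
Its terms measure the fluctuations of the tasks, of the partition, and of the assigned work. For $t\ge d$, put
\[
  \eta_t=\frac1n+e_t+e_{t-1}+\dots+e_{t-d}.
\]
The next two lemmas hold under every work-conserving policy.

\begin{lemma}[Noise]\label{lem:noise}
Almost surely, $\limsup_{T\to\infty}\frac1T\sum_{t=d}^{T-1}\eta_t=O(\delta)$.
\end{lemma}

\begin{lemma}[Congestion]\label{lem:congestion}
On every sample path, $\beta_t\le k\eta_t/\gamma$ for all $t\ge d$.
\end{lemma}

\subsection{Proof of Optimality}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sample path and a step $t\ge d$. We prove~\eqref{eq:upper} and~\eqref{eq:lower}, and then sum over $t$.

\emph{Upper bound.}
Let $U_{vr}=\avg{\one[v_j=v]\,b_{jr}}$, and let $H_r(x)=\sum_ii\,x_{r,i}$ be the remaining work per type-$r$ server. Each LP constraint has a one-step counterpart:
\begin{align}
  \sum_rU_{vr}&=k\lambda_v+O(\eta_t),\label{eq:step-demand}\\
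  \sum_v\mu_vU_{vr}&=1-\phi_r+H_r(X_{t+1})-H_r(X_t)+O(\eta_t),\label{eq:step-capacity}\\
  0\le U_{vr}&\le\lambda_v\phi_r+\eta_t.\label{eq:step-bound}
\end{align}
For~\eqref{eq:step-demand}, every task has $\|b_j\|=k$ unless its dispatcher is short. The error is therefore at most $k\|\hat p-p\|+k\beta_t$, and Lemma~\ref{lem:congestion} applies. For~\eqref{eq:step-capacity}, each busy server completes one unit of work, so
\[
  H_r(X_{t+1})-H_r(X_t)=\avg{\tau_jb_{jr}}-(1-\phi_r),
\]
and $\avg{\tau_jb_{jr}}$ is within $e_t$ of $\avg{\mu_{v_j}b_{jr}}=\sum_v\mu_vU_{vr}$. For~\eqref{eq:step-bound}, use $b_{jr}\le c_{jr}\le\phi_r+\|c_j-\phi\|$ and $\avg{\one[v_j=v]}\le\lambda_v+\|\hat p-p\|$.

By the definition of the index,
\[
  Y_t=\sum_{v,r}L(v,r)U_{vr}+\sum_v\ell_v^*\sum_rU_{vr}+\sum_rq_r^*\sum_v\mu_vU_{vr}.
\]
By~\eqref{eq:step-bound} and Lemma~\ref{lem:prices}, the first sum is at most $\sum_{v,r}L(v,r)^+(\lambda_v\phi_r+\eta_t)=\sum_rq_r^*\phi_r+O(\eta_t)$. Substitute~\eqref{eq:step-demand} and~\eqref{eq:step-capacity} in the other two. The terms in $\phi$ cancel, and with $H=\sum_rq_r^*H_r$ we get
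\[
  Y_t\le\sum_rq_r^*+k\sum_v\lambda_v\ell_v^*+H(X_{t+1})-H(X_t)+O(\eta_t).
\]
By~\eqref{eq:duality}, this is~\eqref{eq:upper}.

\emph{Achievability.}
Now let the policy be \Lag, and let $j$ be a dispatcher with a task. If $j$ is short, then $\|b_j-W_{v_j}(\phi)\|\le k$. Otherwise, rounding and Lemma~\ref{lem:waterfill} give $\|b_j-W_{v_j}(\phi)\|\le R/n+2\|c_j-\phi\|$. Since
\[
  A_{vri}-\bar A_{vri}(X_t)
  =\avg{\one[v_j=v,\ \tau_j=i]\,\bigl(b_{jr}-W_{vr}(\phi)\bigr)}+(\hat p_{vi}-p_{vi})\,W_{vr}(\phi),
\]
summing absolute values and applying Lemma~\ref{lem:congestion} yields
\[
  \|A-\bar A(X_t)\|\le k\beta_t+\frac Rn+2\avg{\|c_j-\phi\|}+k\|\hat p-p\|=O(\eta_t).
\]
The maps $\sigma$ and $\Phi$ are linear, so $|Y_t-f(X_t)|$ and $\|X_{t+1}-G(X_t)\|$ are both $O(\eta_t)$. Apply Lemma~\ref{lem:potential} at $x=X_t$. As $h$ is Lipschitz, replacing $f(X_t)$ by $Y_t$ and $G(X_t)$ by $X_{t+1}$ costs $O_\varepsilon(\eta_t)$. This is~\eqref{eq:lower}.

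\emph{Summing over time.}
Sum~\eqref{eq:upper} or~\eqref{eq:lower} over $d\le t<T$ and divide by $T$. The potentials telescope and are bounded on $\X$, so their contribution tends to $0$. So does the contribution of the first $d$ rewards, because $0\le Y_t\le k\max_{v,r}s_{vr}$. Lemma~\ref{lem:noise} now gives (a) and (b). Since $\bar Y_T$ is bounded, Fatou's lemma transfers both bounds to $\E\bar Y_T$. For the final claim, let $m,n\to\infty$ and then $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}\label{rem:weaker}
The proof of Lemma~\ref{lem:potential} uses Assumption~\ref{assum:attractor} only to obtain
\begin{equation}\label{eq:weak}
  \sup_{t\ge1}\ \frac1t\sum_{i=0}^{t-1}f(G^i(x))\ge\OPT\qquad\text{for every }x\in\X.
\end{equation}
The theorem therefore holds with~\eqref{eq:weak} in place of that assumption, which allows periodic fluid trajectories.

For example, take $V=k=d=\lambda_1=1$ and $R=3$, with scores $(2,1,0)$. Then $\gamma=1$ and $\OPT=3/2$. The index $s_{1r}-\ell_1^*-\frac12(s_{1r}-\ell_1^*)^+$ is strictly increasing in the score, so the waterfill uses the order $1,2,3$. The fluid free fractions evolve by $\phi\mapsto\one-W_1(\phi)$. In particular $\phi_1\mapsto1-\phi_1$, so there is no global attractor. After one step, however, $\phi_1+\phi_2\ge1$ and hence $f=1+\phi_1$. This averages to $3/2$, so~\eqref{eq:weak} holds.
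\end{remark}

\section{Conclusion}

The mean-field optimality of \Lag\ follows from two one-step inequalities that hold on every sample path. Remaining work, valued at the dual prices, caps the reward of every work-conserving policy. A minimum of finitely many sums along fluid trajectories shows that \Lag\ reaches this cap in the limit. The upper bound comes with the rate $m^{-1/2}+n^{-1/2}$. As in~\cite{gurushankar2026lag}, the lower bound has no explicit rate, here because $C_\varepsilon$ is obtained by compactness.

\appendix

\section{Deferred Proof for the Indices of \Lag}
\label{app:policy}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
By~\eqref{lp:demand} and~\eqref{eq:duality}, $\sum_r\sum_v(s_{vr}-\ell_v^*)u_{vr}^*=\sum_rq_r^*$. The $r$th inner sum is at most $q_r^*$, so it equals $q_r^*$.

Fix $r$. The feasible points of the Arm-$r$ LP are exactly those with $u_{vr}=\lambda_v\alpha_v\phi_r$ and $\phi_r=(1+\sum_v\lambda_v\mu_v\alpha_v)^{-1}>0$ for some $\alpha\in[0,1]^V$. At such a point, \eqref{lp:capacity} gives
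\[
  \sum_v(s_{vr}-\ell_v^*)u_{vr}-q_r^*=\phi_r\Bigl(\sum_v\lambda_v\alpha_vL(v,r)-q_r^*\Bigr).
\]
The left side is never positive, and it vanishes at $\alpha_v=w_{vr}/\phi_r^*$. This choice of $\alpha$ therefore maximizes $\sum_v\lambda_v\alpha_vL(v,r)$ over $[0,1]^V$, and the maximum is $q_r^*$. But the maximum of this linear function is $\sum_v\lambda_vL(v,r)^+$, and every maximizer has $\alpha_v=1$ where $L(v,r)>0$ and $\alpha_v=0$ where $L(v,r)<0$.
\end{proof}

\section{Deferred Proofs for Mean-Field Optimality}
\label{app:meanfield}

\begin{proof}[Proof of Lemma~\ref{lem:waterfill}]
Run the three stages of Definition~\ref{def:waterfill} to the end with all capacities equal to $1$, ignoring the stopping rule. This traces a continuous nondecreasing path $\Gamma$ from $0$ to $\one$. As $z$ moves along $\Gamma$, the vector $c\wedge z$ runs through the three stages for capacities $c$. Hence
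\begin{equation}\label{eq:path}
  W_v(c)=c\wedge z\qquad\text{for every }z\in\Gamma\text{ with }\|c\wedge z\|=\min(k,\|c\|).
\end{equation}
Such a $z$ exists by continuity, and all such $z$ give the same vector by monotonicity.

Write $W_v(c)=c\wedge z$ and $W_v(c')=c'\wedge z'$. Any two points of $\Gamma$ are comparable, so by symmetry we may assume $z\le z'$. The difference $y=W_v(c)-W_v(c')$ then satisfies
\[
  y\le c\wedge z-c'\wedge z\le(c-c')^+,\qquad
  -\sum_ry_r=\min(k,\|c'\|)-\min(k,\|c\|)\le\|(c'-c)^+\|.
\]
Therefore $\|y\|=2\|y^+\|-\sum_ry_r\le2\|c-c'\|$.

Next, let $z$ equal $1$ on $P$, $w_v$ on $Z$, and $0$ on $N$. This is the point of $\Gamma$ with $\theta=1$, or the end of Stage~1 if $Z$ is empty. By Lemma~\ref{lem:prices} and the definition of $Z$, the vector $w_v$ equals $\phi^*$ on $P$ and $0$ on $N$. As $w_v\le\phi^*$, it follows that $\phi^*\wedge z=w_v$. Since $\|w_v\|=k\le\|\phi^*\|$, \eqref{eq:path} gives $W_v(\phi^*)=w_v$.
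\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Put $\hat x_{r,0}=\phi_r^*$ and $\hat x_{r,i}=\sum_v\Pr(D_v\ge i)\,u_{vr}^*$ for $i\ge1$. Then $\hat x\in\X$ by~\eqref{lp:capacity}. Lemma~\ref{lem:waterfill} gives $\bar A_{vri}(\hat x)=\Pr(D_v=i)\,u_{vr}^*$, whose sum over $v$ is $\hat x_{r,i}-\hat x_{r,i+1}$. Hence $G(\hat x)=\hat x$ and $f(\hat x)=\OPT$. Assumption~\ref{assum:attractor} forces $x^*=\hat x$, so $f(G^t(x))\to\OPT$ for every $x$. In particular,~\eqref{eq:weak} holds.

Define Lipschitz functions on $\X$ by $S_0=0$ and
\[
  S_t(x)=\sum_{i=0}^{t-1}\bigl(\OPT-\varepsilon-f(G^i(x))\bigr).
\]
By~\eqref{eq:weak}, the open sets $\{S_t<0\}$, $t\ge1$, cover $\X$. By compactness, there is $M$ with $\min_{1\le t\le M}S_t<0=S_0$ everywhere on $\X$. Let $h=\min_{0\le t<M}S_t$, which is Lipschitz. Since $S_1(x)+S_t(G(x))=S_{t+1}(x)$,
\[
  \OPT-\varepsilon-f(x)+h(G(x))=\min_{1\le t\le M}S_t(x)=\min_{0\le t\le M}S_t(x)\le h(x).\qedhere
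\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Condition on the history $\mathcal F_t$ before step $t$, which determines $X_t$.
\begin{itemize}
  \item Each $\hat p_{vi}$ is an average of $m$ independent indicators with mean $p_{vi}$, so its variance is at most $1/m$.
  \item Each $c_{jr}$ is the free fraction in a sample of $n$ servers drawn without replacement. It has mean $\phi_r$ and variance at most $1/n$.
  \item Condition also on the partition, the task types, and the assignments. By (A4), each coordinate of $\avg{(\tau_j-\mu_{v_j})b_j}$ is then an average of $m$ independent centered variables bounded by $d$. Its variance is at most $d^2/m$.
\end{itemize}
A mean absolute deviation is at most the standard deviation, so
\[
  \E[e_t\mid\mathcal F_t]\le\frac{Vd}{\sqrt m}+\frac R{\sqrt n}+\frac{Rd}{\sqrt m}=O(\delta).
\]
The variables $e_t-\E[e_t\mid\mathcal F_t]$ are uniformly bounded martingale differences, and the time averages of any such sequence tend to $0$ almost surely~\cite{azuma1967}. Thus $\limsup_T\frac1T\sum_{t<T}e_t=O(\delta)$ almost surely. The claim follows because $1/n\le\delta$ and each $e_t$ occurs in at most $d+1$ terms of the sequence $\eta$.
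\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:congestion}]
All initial work is finished by step $d$. A server that is busy at step $t\ge d$ therefore serves a task that arrived at a step $t-a$, with $1\le a\le d$, and has duration at least $a$. Each task holds at most $nk$ servers. Counting all such tasks, whether served or lost, and dividing by $mn$ gives
\[
  R-\|\phi\|\le k\sum_{a=1}^d\sum_v\sum_{i\ge a}\hat p_{vi}(t-a)\le\rho R+k\sum_{a=1}^de_{t-a}.
\]
The second inequality uses $k\sum_a\sum_v\sum_{i\ge a}p_{vi}=k\sum_v\lambda_v\mu_v=\rho R$. Rearranging, $\gamma\le\|\phi\|-k+k\sum_{a=1}^de_{t-a}$. If dispatcher $j$ is short, then $\|\phi\|-k<\|\phi\|-\|c_j\|\le\|c_j-\phi\|$. Hence, for every $j$,
\[
  \gamma\,\one[\|c_j\|<k]\le\|c_j-\phi\|+k\sum_{a=1}^de_{t-a}.
\]
Averaging over $j$ gives $\gamma\beta_t\le k\eta_t$.
\end{proof}

\end{document}
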